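# Minimax Total Regret of the Stratified Mean under Adaptive Monte Carlo Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the allocation of $n$ samples to $K$ strata of equal weight, when the integral is estimated by the average of the empirical stratum means. Adaptive strategies for this problem are usually analyzed through a proxy for the mean squared error, whose minimax regret is $K^{1/3}n^{-4/3}$. We ask whether one strategy can be optimal both for the proxy and for the true error. For samples in $[0,1]$ and $n/K$ above an absolute constant, we prove that the minimax regret for the true error is, up to absolute constants,
$$\min\Big\{\frac{K^{2/3}}{n^{4/3}},\ \frac{1}{n\sqrt{\log (n/K)}}\Big\}.$$
Every strategy that is rate-optimal for the proxy has true regret at least of order $K^{4/3}n^{-4/3}$, and we determine the trade-off between the two criteria. The logarithmic rate is attained by a strategy that cancels the bias of the empirical means through the sample sizes alone. Oracle efficiency is thus attainable whenever $K=o(n)$. For sub-Gaussian strata with unrestricted means, it is attainable if and only if $K=o(\sqrt n)$.

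**Keywords:** adaptive sampling, stratified Monte Carlo, Neyman allocation, minimax regret, bias of sample means

## 1. Introduction

Averaging within groups and then across groups is among the most common operations in statistics. Consider a laboratory that scores a randomized program on $K$ test problems with a budget of $n$ runs. The score is fixed by convention: it is the average of the $K$ observed success rates. Some problems are almost never solved, so the laboratory would like to move runs from them to problems with a less predictable outcome. It has to recognize these problems from the runs themselves. An early success is then diluted by further runs, whereas an early string of failures is left standing. The resulting bias is small for each problem, but it may have the same sign for most of them, and then averaging does not reduce it.

Adaptive allocation is well understood for a fixed number of strata, where the variance of the best static allocation can be reached asymptotically (Etoré and Jourdain, 2010; Morikawa et al., 2026). Finite-time analyses mostly concern one of two proxies. The *weighted MSE loss* of Grover (2009) adds up the mean squared errors (MSE) of the strata. The *pseudo-loss* inserts the random sample sizes into the variance formula for deterministic ones; see Zhao (2023) and Aznag et al. (2026) for later work on criteria of this kind. Carpentier and Munos (2012) proved that the minimax pseudo-regret is $K^{1/3}n^{-4/3}$, up to a logarithmic factor.

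Carpentier, Munos, and Antos (2015) connected these proxies to the *total MSE* for their algorithm MC-UCB. They bounded its total regret by $\mathrm{poly}(K)\widetilde O(n^{-7/6})$, and showed that the cross product-terms between strata vanish for symmetric distributions. Carpentier and Munos (2012) had noted that the dependence of these terms on $K$ was not understood for MC-UCB. We consider a different question. Do the cross product-terms belong to the algorithm or to the problem? In other words, can some allocation rule be optimal for the proxies and for the total MSE at once?

The bias of adaptively collected means is itself classical (Cox, 1952; Siegmund, 1978). Bowden and Trippa (2017) express it as a covariance, and Shin et al. (2019a,b) study its sign and bound its size. The usual remedies change the estimator, by discarding a pilot sample (Kirk and Arvo, 1991) or by using predictable weights (Dai et al., 2023; Hu et al., 2026). We keep the estimator, as in the protocol of Carpentier et al. (2015), and optimize over all allocation rules. To our knowledge, the minimax total regret of this protocol has not been determined before.

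**Contributions.**

- For bounded strata we find the minimax total regret up to absolute constants (Theorem 5). For $K\to\infty$ and $n/K\to\infty$, it is of strictly larger order than the minimax regret of either proxy.
- We find the smallest total regret compatible with a given proxy regret (Theorem 6). When $K\gg n^{1/4}$, every proxy-optimal strategy is worse than crude Monte Carlo on some instance.
- We give a two-stage strategy that removes the aggregate bias by tilting the sample sizes (Proposition 2). It is efficient far beyond $K=\sqrt n$. We show that this is impossible on the sub-Gaussian class of Carpentier et al. (2015) (Theorem 7).

Section 2 fixes the setting. Section 3 presents the algorithm and the bounds, Section 4 discusses them, and Section 5 concludes. The proofs are in the appendices.

## 2. Preliminaries

There are $K\ge2$ arms (strata), each of weight $1/K$. Arm $k$ produces i.i.d. samples $X_{k,1},X_{k,2},\dots$ with mean $\mu_k$ and variance $\sigma_k^2$, independently of the other arms. A *strategy* $\mathcal A$ knows $n$ and $K$ and makes $n$ pulls. Each pull may depend on all earlier observations and on independent randomization. Let $T_k\ge1$ be the final number of pulls of arm $k$, and let $\hat\mu_k$ be the mean of its $T_k$ samples. We write
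$$\mu=\frac1K\sum_k\mu_k,\qquad \hat\mu=\frac1K\sum_k\hat\mu_k,\qquad \Sigma=\frac1K\sum_k\sigma_k,\qquad N=\frac nK .$$

### 2.1 Losses and Optimal Allocation

The total MSE loss, the weighted MSE loss and the pseudo-loss are
$$\bar L_n=\mathbb E(\hat\mu-\mu)^2,\qquad L_n=\frac1{K^2}\sum_k\mathbb E(\hat\mu_k-\mu_k)^2,\qquad \widetilde L_n=\frac1{K^2}\sum_k\mathbb E\frac{\sigma_k^2}{T_k}.$$
The difference $\bar L_n-L_n$ is the sum of the cross product-terms. For deterministic $T_k$ the three losses agree. Their common minimum over real allocations is $\Sigma^2/n$, reached by the Neyman allocation $T_k=N\sigma_k/\Sigma$.

### 2.2 Definition of Regret

Subtracting $\Sigma^2/n$ from the three losses gives the *total regret* $\bar R_n$, the *weighted MSE regret* $R_n$ and the *pseudo-regret* $\widetilde R_n$. A star, as in $\bar R_n^*(\mathcal A)$, denotes the supremum over all arm distributions on $[0,1]$. A sequence of strategies is *efficient* on a class of distributions if $\limsup_n n\sup\bar R_n\le0$, where the supremum is over that class.

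The letters $c,C$ denote positive absolute constants that may change from line to line, and $\asymp$ means equality up to such constants. Throughout, $N\ge N_0$ for a sufficiently large absolute constant $N_0$. We write $x_\pm=\max(\pm x,0)$.

## 3. Allocation Based on a Balanced Pilot Sample

We first describe the algorithm and its guarantees, and then the lower bounds that match them.

### 3.1 The Algorithm

The algorithm, MC-BAL, starts with a pilot of $2m$ samples per arm. Let $\hat\sigma_k^2$ be the unbiased empirical variance of the *first $m$* samples of arm $k$, and put
$$u_k=\hat\sigma_k+\frac1{\sqrt m},\qquad g_k^+=\prod_{i\le m}(1+X_{k,i}),\qquad g_k^-=\prod_{i\le m}(2-X_{k,i}),$$
$$h_k(\alpha)=\frac1{u_k}+\alpha_+g_k^++\alpha_-g_k^-,\qquad d_k=\sum_{i\le m}(X_{k,i}-X_{k,m+i}).$$
The algorithm makes $1/T_k$ proportional, on average, to $h_k(\alpha)$. For $\alpha=0$ this is a regularized Neyman allocation. A positive $\alpha$ takes samples away from arms with large pilot values, which pushes $\hat\mu$ upward. A negative $\alpha$ pushes it downward. The sum $\sum_kd_kh_k(\alpha)$ estimates the resulting bias, up to scale.

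Rounding must not create a new bias. Let $\psi:[1,\infty)\to(0,1]$ be the function that equals $1/t$ at the integers and is affine between them. We use the dependent rounding of Srinivasan (2001); see also Deville and Tillé (1998). Given reals $t_k$ with integer sum $n$, it returns random $T_k\in\{\lfloor t_k\rfloor,\lceil t_k\rceil\}$ such that
$$\sum_kT_k=n,\qquad \mathbb ET_k=t_k,\qquad \mathrm{Cov}(T_j,T_k)\le0\quad(j\ne k).\tag{1}$$
In particular, $\mathbb E[1/T_k]=\psi(t_k)$.

> **Input:** an integer $m$ and a number $A\ge0$.
> 1. Pull each arm $2m$ times.
> 2. Let $\hat\alpha$ be the smallest minimizer of $|\sum_kd_kh_k(\alpha)|$ on $[-A,A]$. Put $h_k=h_k(\hat\alpha)$.
> 3. Choose $\gamma>0$ so that the numbers $t_k=\psi^{-1}(\gamma h_k)$ sum to $n$.
> 4. Round them as in (1), and pull arm $k$ another $T_k-2m$ times.
>
> **Output:** $\hat\mu$, computed from all $n$ samples.

*Figure 1: The algorithm MC-BAL$(m,A)$.*

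### 3.2 Upper Bounds on the Regrets

With $A=0$ the algorithm is an ordinary pilot design, of the kind mentioned in Section 3.1 of Carpentier et al. (2015).

**Proposition 1** *If $m\ge6$ and $N\ge5m^{3/2}$, then MC-BAL$(m,0)$ satisfies*
$$\max(\widetilde R_n^*,R_n^*)\le\frac C{n\sqrt m},\qquad \bar R_n^*\le\frac C{n\sqrt m}+\frac{Cm}{N^2}.$$

The last term is a squared bias. Tilting removes it when the pilot has logarithmic size.

**Proposition 2** *If $m\ge6$ and $\min(K,N)\ge16^m$, then MC-BAL$(m,\sqrt m)$ satisfies*
$$\max(\widetilde R_n^*,R_n^*,\bar R_n^*)\le\frac C{n\sqrt m}.$$

### 3.3 Lower Bounds for Arbitrary Strategies

The first bound is the cost of exploration. For the pseudo-regret it is due to Carpentier and Munos (2012).

**Proposition 3** *Every strategy satisfies $\min(\widetilde R_n^*,R_n^*,\bar R_n^*)\ge cK^{1/3}n^{-4/3}$. This remains true if $\hat\mu_k$ and $\hat\mu$ are replaced by arbitrary estimators.*

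The second bound says that a small regret, in any of the three senses, forces a bias.

**Proposition 4** *There is an absolute constant $\eta\in(0,1/4]$ with the following property. Let $\kappa$ be an integer with $14\log N\le\kappa\le(\eta N)^{2/3}$, and let a strategy satisfy*
$$\min(\widetilde R_n^*,R_n^*,\bar R_n^*)\le\frac{\eta}{n\sqrt\kappa}.$$
*Then $\mathbb E\hat\mu-\mu\le-c\sqrt\kappa/N$ on some Bernoulli instance, and $\bar R_n^*\ge c\kappa/N^2$.*

### 3.4 The Minimax Total Regret

Together these bounds give our main result.

**Theorem 5** *For all $K\ge2$ and $n\ge N_0K$,*
$$\inf_{\mathcal A}\bar R_n^*(\mathcal A)\asymp\min\Big\{\frac{K^{2/3}}{n^{4/3}},\ \frac1{n\sqrt{\log(n/K)}}\Big\}.\tag{2}$$
*By comparison, $\inf_{\mathcal A}\widetilde R_n^*\asymp\inf_{\mathcal A}R_n^*\asymp K^{1/3}n^{-4/3}$. The minimax total regret is also of order $K^{1/3}n^{-4/3}$ if the estimator may be chosen freely.*

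### 3.5 The Trade-off between the Proxies and the Total Regret

Let $\Phi(\epsilon)=\inf\{\bar R_n^*(\mathcal A):R_n^*(\mathcal A)\le\epsilon/n\}$.

**Theorem 6** *There are absolute constants $c_0,C_0>0$ such that*
$$\Phi(\epsilon)\asymp\frac{K^{2/3}}{n^{4/3}}+\frac{K^2}{\epsilon^2n^2}\qquad\text{for}\quad C_0N^{-1/3}\le\epsilon\le\frac{c_0}{\sqrt{\log N}}.$$
*For $\epsilon\ge C_0/\sqrt{\log N}$, $\Phi(\epsilon)$ is of the order (2). The same statements hold with $\widetilde R_n^*$ in place of $R_n^*$.*

By Proposition 3, no strategy meets the constraint when $\epsilon<cN^{-1/3}$. The theorem therefore covers all feasible $\epsilon$, up to constant factors at the ends of its ranges.

### 3.6 Sub-Gaussian Arms

Fix $c_1>0$ and $c_2\ge2$. Let $\mathcal G$ be the class of instances with
$$\mathbb P(|X_{k,1}-\mu_k|\ge x)\le c_2e^{-x^2/c_1}\qquad\text{for all $k$ and all $x>0$}.$$
This is Assumption 1 of Carpentier et al. (2015). It does not restrict the means.

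**Theorem 7** *Let $K=K_n=o(n)$. An efficient sequence of strategies on $\mathcal G$ exists if and only if $K=o(\sqrt n)$.*

## 4. Discussion on the Results

### 4.1 The Proxies Select the Wrong Strategies

When the first term in (2) is the smaller one, there are three distinct rates.

| Procedures allowed | Best worst-case total regret |
|---|---|
| Any allocation, any estimator | $K^{1/3}n^{-4/3}$ |
| Any allocation, stratified mean | $K^{2/3}n^{-4/3}$ |
| Proxy-optimal allocation, stratified mean | $K^{4/3}n^{-4/3}$ |

The last line is Theorem 6 with $\epsilon\asymp N^{-1/3}$. For large $K$ it is mostly due to the cross product-terms, which are therefore intrinsic to the problem. The proxies favor a pilot of size $(n/K)^{2/3}$, whereas the total MSE favors $(n/K^2)^{2/3}$, with a correspondingly stronger pull toward equal sample sizes.

As an example, Proposition 9 of Carpentier et al. (2015) gives $\widetilde R_n^*\le CK^{1/3}n^{-4/3}\log n$ for MC-UCB. For $K\le n^{0.99}$ and large $n$, Theorem 6 then gives $\bar R_n^*\ge c(K/n)^{4/3}/\log^2n$. Once $K\gg n^{1/4}\log^{3/2}n$, this exceeds $1/(4n)$, the worst-case MSE of crude Monte Carlo.

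### 4.2 Where the Logarithm Comes From

The following is an informal summary of the proofs. Following the Neyman allocation down to standard deviations of order $\epsilon$ leaves a regret $\epsilon/n$ and creates a bias $1/(\epsilon N)$. Now add to $1/T_k$ a term proportional to $e^{m\mu_k}$. Its cost in variance is governed by its size, and its effect on the bias by its derivative, which is $m$ times larger. Canceling the bias therefore costs only $1/(n\epsilon m)$.

The condition $T_k\ge1$ limits $m$ to order $\log N$. Balancing $\epsilon$ against $1/(\epsilon m)$ gives the second term of (2). The construction needs a bounded range of means, and Theorem 7 shows that nothing can replace it on $\mathcal G$.

### 4.3 Scope

The results are worst-case statements for equal weights. The hard instances are skewed and have no smoothness across strata. The constants have not been optimized, and Proposition 2 is meant to identify a rate rather than to be used at practical sample sizes. When the estimator may be changed, Theorem 5 shows that changing it is the better remedy.

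## 5. Conclusions

We have determined the minimax total regret of the stratified mean for bounded arms, and its trade-off with the two usual proxies. Near $K=\sqrt n$ the rate changes from polynomial to logarithmic, while on the sub-Gaussian class efficiency is lost there altogether. Sharp constants and the dependence on unequal weights remain open.

## Appendices

- Appendix A proves the upper bounds, Propositions 1 and 2.
- Appendix B gives two tools for the lower bounds and proves Proposition 3.
- Appendix C proves Proposition 4.
- Appendix D deduces Theorems 5 and 6.
- Appendix E proves Theorem 7.

## Appendix A. Proof of the Upper Bounds

Let $P_k'$ and $P_k''$ be the sums of $X_{k,i}-\mu_k$ over the first and second halves of the pilot. Then $d_k=P_k'-P_k''$. Put $P_k=P_k'+P_k''$.

### A.1 Moments of the Pilot

**Lemma 8** *Let $m\ge6$. For an arm supported on $[0,1]$, with its index omitted, we have $m^{-1/2}\le u\le1$ and*

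1. $\mathbb E(u-\sigma)^2\le4/m$;
2. $|\mathbb E[P/u]|=|\mathbb E[P'/u]|\le\min(\sqrt m,\ m^{3/2}\sigma^2)$;
3. $\mathbb E[P^2/u^2]\le Cm$;
4. $\pm\mathbb E[P'g^\pm]\ge m\sigma^2\max(1,\mathbb Eg^\pm/2)$.

**Proof** The bound $u\le1$ follows from $\hat\sigma^2\le m/(4(m-1))$. The case $\sigma=0$ is trivial, so let $\sigma>0$.

For $m\ge3$ we have $\mathrm{Var}(\hat\sigma^2)\le\mathbb E(X-\mu)^4/m\le\sigma^2/m$. Hence $\mathbb E(\hat\sigma-\sigma)^2\le\mathrm{Var}(\hat\sigma^2)/\sigma^2\le1/m$, which gives part 1.

The variable $P''$ is centered and independent of $u$. The variable $P'$ is centered with variance $m\sigma^2$. Part 2 follows by Cauchy–Schwarz from
$$\Big|\frac1u-\frac1{\sigma+m^{-1/2}}\Big|\le\frac{\sqrt m\,|\hat\sigma-\sigma|}\sigma,\qquad\Big|\frac1u-\sqrt m\Big|\le m\hat\sigma .$$

For part 3, put $x=m\sigma^2$, so that $\mathbb EP^4\le2x+12x^2$. Theorem 10 of Maurer and Pontil (2009) gives $\mathbb P(|\hat\sigma-\sigma|>y)\le2e^{-(m-1)y^2/2}$ for i.i.d. samples in $[0,1]$. Splitting according to whether $\hat\sigma\ge\sigma/2$, we get
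$$\mathbb E[P^2/u^2]\le8m+m\sqrt{(2x+12x^2)\,2e^{-x/10}}\le Cm.$$

Finally, independence gives $\mathbb E[P'g^+]=m\sigma^2(1+\mu)^{m-1}$ and $\mathbb Eg^+=(1+\mu)^m$. Replacing $X$ by $1-X$ handles $g^-$. ∎

### A.2 Decomposition of the Losses

**Lemma 9** *Consider arbitrary arms with $\sigma_k\le1/2$. Let $u_k,h_k$ be functions of the whole pilot with $0<u_k\le1$ and $1/u_k\le h_k\le H$, where $N\ge5mH$. Then steps 3 and 4 of the algorithm are well defined, $T_k\ge4m$, and $1/T_k\le4h_k/N$. With $\Gamma=\frac1K\sum_k\sigma_k^2(h_k-1/u_k)$,*
$$\widetilde R_n\le\frac Cn\Big(\frac1N+\frac1K\sum_k\mathbb E\frac{(u_k-\sigma_k)^2}{u_k}+\mathbb E\Gamma\Big),\tag{3}$$
$$R_n\le\widetilde R_n+\frac C{n^2}\sum_k\mathbb E[P_k^2h_k^2],\tag{4}$$
$$\bar R_n\le\widetilde R_n+\frac C{n^2}\Big(\sum_k\mathbb E[P_k^2h_k^2]+\mathbb E\Big(\sum_kP_kh_k\Big)^2\Big).\tag{5}$$

**Proof** *Step 1. Feasibility.* We have $1/y\le\psi^{-1}(y)\le1+1/y$. Let $\bar u=\frac1K\sum_ku_k$. On $(0,\bar u/(N-1)]$, the function $\gamma\mapsto\sum_k\psi^{-1}(\gamma h_k)$ decreases continuously from infinity to a value at most $K+K(N-1)=n$. So $\gamma$ exists, and
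$$\gamma\le\frac{\bar u}{N-1}\le\frac2N.$$
Moreover $t_k\ge1/(\gamma h_k)\ge(N-1)/H\ge4m$. Thus $T_k\ge4m$ and $1/T_k\le2/t_k\le4h_k/N$.

*Step 2. The pseudo-loss.* Given the pilot, $1/T_k$ has mean $\gamma h_k$. Hence
$$\widetilde L_n\le\frac1{n-K}\,\mathbb E\Big[\bar u\Big(\frac1K\sum_k\frac{\sigma_k^2}{u_k}+\Gamma\Big)\Big].$$
Write $\sigma_k^2/u_k=2\sigma_k-u_k+(u_k-\sigma_k)^2/u_k$. Since $\bar u(2\Sigma-\bar u)\le\Sigma^2$ and $\bar u\le1$, we obtain (3).

*Step 3. The two MSE losses.* Given the pilot and the rounding, the later samples are independent with their original distributions. Therefore
$$L_n\le\widetilde L_n+\frac1{K^2}\sum_k\mathbb E\frac{P_k^2}{T_k^2},\qquad\bar L_n\le\widetilde L_n+\frac1{K^2}\mathbb E\Big(\sum_k\frac{P_k}{T_k}\Big)^2.$$
The first inequality gives (4).

For the second, condition on the pilot. The sum $\sum_kP_k/T_k$ has mean $\gamma\sum_kP_kh_k$. Each $1/T_k$ is a decreasing affine function of the two-valued variable $T_k$, so these variables have nonpositive covariances. Treating positive and negative $P_k$ separately, we bound the variance of the sum by $2\sum_kP_k^2(4h_k/N)^2$. This gives (5). ∎

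### A.3 Proof of Proposition 1

Apply Lemma 9 with $h_k=1/u_k$, $H=\sqrt m$ and $\Gamma=0$. Part 1 of Lemma 8 gives $\widetilde R_n\le C/(n\sqrt m)$. Parts 2 and 3, with independence across arms, give
$$\sum_k\mathbb E[P_k^2h_k^2]\le CKm,\qquad\mathbb E\Big(\sum_kP_kh_k\Big)^2\le K^2m+CKm.$$
Finally, $Km/n^2=m/(nN)\le1/(n\sqrt m)$. ∎

### A.4 Proof of Proposition 2

Here $A=\sqrt m$. For $|\alpha|\le A$ we have $h_k(\alpha)\le H:=2^{m+1}\sqrt m$, and $N\ge16^m\ge5mH$. So Lemma 9 applies.

*Step 1. The expected bias has a zero.* For deterministic $\alpha$, let $F(\alpha)=\sum_k\mathbb E[P_k'h_k(\alpha)]$. By parts 2 and 4 of Lemma 8,
$$|F(0)|\le m^{3/2}\sum_k\sigma_k^2\le\pm\big(F(\pm A)-F(0)\big).$$
Thus $F(-A)\le0\le F(A)$, and $F(\alpha^*)=0$ for some $\alpha^*\in[-A,A]$.

*Step 2. The algorithm nearly finds a zero.* Let
$$W=\sup_{|\alpha|\le A}\Big|\sum_kP_k'h_k(\alpha)-F(\alpha)\Big|+\sup_{|\alpha|\le A}\Big|\sum_kP_k''h_k(\alpha)\Big|.$$
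Both expressions inside the absolute values are affine on $[-A,0]$ and on $[0,A]$. The suprema are therefore attained in $\{-A,0,A\}$. At each of these points, both expressions are sums of $K$ independent centered variables of variance at most $mH^2$. Hence $\mathbb EW^2\le CKmH^2$.

The function $\hat F(\alpha)=\sum_kd_kh_k(\alpha)$ is uniformly within $W$ of $F$, and $|\hat F(\hat\alpha)|\le|\hat F(\alpha^*)|\le W$. It follows that
$$|F(\hat\alpha)|\le2W,\qquad\Big|\sum_kP_kh_k(\hat\alpha)\Big|\le3W.\tag{6}$$
Also $\sum_k\mathbb E[P_k^2h_k^2]\le KmH^2$. The terms added to $\widetilde R_n$ in (4) and (5) are thus at most
$$\frac{CKmH^2}{n^2}\le\frac{Cm^24^m}{nN}\le\frac C{n\sqrt m}.$$

*Step 3. The tilt is cheap.* Let $\Gamma(\alpha)=\frac1K\sum_k\sigma_k^2(h_k(\alpha)-1/u_k)$, and let $G(\alpha)=\mathbb E\Gamma(\alpha)$ for deterministic $\alpha$. Part 4 of Lemma 8 gives
$$G(\alpha)\le\frac2{mK}|F(\alpha)-F(0)|.$$
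As in Step 2, $\mathbb E\sup_\alpha|\Gamma(\alpha)-G(\alpha)|\le CH/\sqrt K$. Using (6) and $|F(0)|\le K\sqrt m$, we get
$$\mathbb E\Gamma(\hat\alpha)\le\frac2{mK}\big(K\sqrt m+2\mathbb EW\big)+\frac{CH}{\sqrt K}\le\frac2{\sqrt m}+\frac{CH}{\sqrt K}\le\frac C{\sqrt m},$$
since $K\ge16^m$. Now (3) and part 1 of Lemma 8 give $\widetilde R_n\le C/(n\sqrt m)$. ∎

## Appendix B. Main Tools for the Lower Bounds

In the lower bounds the instance is random, and $\mathbb E$ includes the prior. Let $\mathcal D$ be the $\sigma$-field generated by the observations and the randomization of the strategy. The sampling rule contributes to the likelihood only a factor that does not depend on the instance. A product prior therefore gives a product posterior, whose factors are the same as for fixed sample sizes.

Put
$$\ell=\frac\Sigma N,\qquad\Delta_k(t)=\frac{(\sigma_k-\ell t)^2}t\ \ge\ \frac{\sigma_k^2}{2t}-\ell^2t.\tag{7}$$
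For arms in $[0,1]$ we have $\ell\le1/(2N)$. Expanding the square and using $\sum_kT_k=n$ gives, for any $\kappa_k\ge0$,
$$\frac1{K^2}\sum_k\frac{\sigma_k^2}{T_k+\kappa_k}-\frac{\Sigma^2}n=\frac1{K^2}\sum_k\big(\Delta_k(T_k+\kappa_k)-\ell^2\kappa_k\big).\tag{8}$$

### B.1 Two Inequalities

**Lemma 10** *Independently for each $k$, draw a label $(a_k,b_k)$, and let arm $k$ be Bernoulli with mean $p_k\sim\mathrm{Beta}(a_k,b_k)$. Put $\kappa_k=a_k+b_k$. The label may also be "null", meaning $p_k=\kappa_k=0$. Let $V$ be the expectation of (8). Then, for any strategy and any estimators,*
$$\min(\widetilde R_n^*,R_n^*,\bar R_n^*)\ge V,\qquad\bar R_n^*\ge V+\big(\mathbb E[\hat\mu-\mu]\big)^2.$$

**Proof** Let $\mathcal H$ be generated by $\mathcal D$ and the labels, and let $S_k$ be the number of ones seen on arm $k$. Given $\mathcal H$, the $p_k$ are independent, and a non-null $p_k$ has law $\mathrm{Beta}(a_k+S_k,b_k+T_k-S_k)$. The moments of the Beta law give
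$$\mathrm{Var}(p_k\mid\mathcal H)=\frac{\mathbb E[\sigma_k^2\mid\mathcal H]}{T_k+\kappa_k},$$
which also holds for null arms. By the conditional bias–variance decomposition, the prior averages of $L_n$ and $\bar L_n$ are at least $K^{-2}\sum_k\mathbb E[\sigma_k^2/(T_k+\kappa_k)]$. For $\bar L_n$ the remainder is $\mathbb E(\mathbb E[\hat\mu-\mu\mid\mathcal H])^2\ge(\mathbb E[\hat\mu-\mu])^2$. For $\widetilde L_n$ the bound is immediate. Each worst-case regret is at least its prior average. ∎

**Lemma 11** *Let $\sigma,\ell,t>0$, $z\in\mathbb R$ and $\Delta=(\sigma-\ell t)^2/t$. Then*
$$\frac zt\le\frac{z\ell}\sigma+|z|\sqrt{\frac{\ell\Delta}{\sigma^3}}+\frac{z_+\Delta}{\sigma^2}.$$

**Proof** Let $x=\sigma/(\ell t)$ and $v=(x-1)^2/x=\Delta/(\ell\sigma)$. If $x\le1$, then $1-x\le\sqrt v$. If $x\ge1$, then $(x-1)^2=v+v(x-1)$ gives $x-1\le\sqrt v+v$. Thus $z(x-1)\le|z|\sqrt v+z_+v$. Multiply by $\ell/\sigma$. ∎

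### B.2 Proof of Proposition 3

Let $\delta=1/20$ and $\kappa=\lfloor\delta N^{2/3}\rfloor\ge2$. Give the first $\lceil K/2\rceil$ arms the uniform prior. Each remaining arm is null with probability $1-\delta$, and has prior $\mathrm{Beta}(1,\kappa-1)$ otherwise.

Fix one of the remaining arms, $k$, and let $\ell_k=\frac1n\sum_{j\ne k}\sigma_j\le\ell$. Under the uniform prior $\mathbb E\sigma_j=\pi/8>1/3$, so $\mathbb E\ell_k^2\ge1/(36N^2)$. Condition on the randomization and on the parameters and full sample sequences of the other arms. This determines the number $\tau$ of pulls that arm $k$ would receive if it returned only zeros.

If $\tau\ge\kappa$, the null case shows that the conditional mean of $\Delta_k(T_k+\kappa_k)$ is at least $(1-\delta)\kappa\ell_k^2$.

If $\tau<\kappa$, consider the event that arm $k$ is non-null and its first $\kappa$ samples are zero. It has probability $\delta(\kappa-1)/(2\kappa-1)\ge\delta/3$. On this event $T_k=\tau$, and $p_k$ has conditional law $\mathrm{Beta}(1,2\kappa-1)$, under which $\mathbb E\sigma_k^2\ge1/(4\kappa)$. By (7) and $\kappa^3\le\delta^3N^2$, the conditional mean of $\Delta_k(T_k+\kappa_k)$ is at least
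$$\frac\delta3\Big(\frac1{16\kappa^2}-\frac\kappa{2N^2}\Big)\ge\frac\delta{96\kappa^2}\ge\frac\kappa{4N^2}\ge\kappa\ell_k^2.$$

Combining the two cases,
$$\mathbb E[\Delta_k(T_k+\kappa_k)-\ell^2\kappa_k]\ge\frac\kappa{N^2}\Big(\frac{1-\delta}{36}-\frac\delta4\Big)=\frac\kappa{72N^2}.$$
There are at least $K/3$ such arms. For an arm with uniform prior the same expectation is at least $-1/(2N^2)$. So $V\ge(\kappa/216-1/2)/(KN^2)\ge cK^{1/3}n^{-4/3}$ for $N\ge N_0$, and Lemma 10 concludes the proof. ∎

## Appendix C. Proof of the Lower Bound on the Bias

### C.1 The Prior

We may assume $\kappa\ge48$, since $N\ge N_0$. With probability $1/2$ let $a=\kappa/2$. Otherwise draw $a$ from the density proportional to $a^{-3/2}$ on $[3,\kappa/2]$. Put
$$b=\kappa-a,\qquad p\sim\mathrm{Beta}(a,b),\qquad\sigma^2=p(1-p),\qquad Z=\kappa p-a.$$
The atom keeps $\Sigma$ of order one on average, and small values of $a$ create the bias. The polynomial tail prevents a strategy from canceling that bias cheaply by abandoning arms just after an early success. This is the role of part 4 below.

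**Lemma 12** *Under this prior:*

1. $\mathbb EZ=0$, $\mathbb E\sigma\ge1/5$ *and* $\mathbb E[Z/\sigma]\le-\sqrt\kappa/56$;
2. $\mathbb E[Z^2/\sigma^3]\le4\kappa^{3/2}$;
3. $\mathbb P(p>3/4)\le(3/4)^{\kappa/2}$;
4. *after $s$ ones in $t$ samples, with $1\le t<\kappa$, the posterior mean of $\sigma^2$ is at least* $\max\{3/(8\kappa),\ s/(1300\,t)\}$.

**Proof** *Part 1.* Clearly $\mathbb E[Z\mid a]=0$. The atom gives $\mathbb E\sigma\ge2\mathbb E\sigma^2\ge\kappa/(4(\kappa+1))\ge1/5$. Weighting $\mathrm{Beta}(a,b)$ by $1/\sigma$ produces $\mathrm{Beta}(a-\frac12,b-\frac12)$, so
$$\mathbb E[Z/\sigma\mid a]=-\frac{\kappa/2-a}{\kappa-1}\,\mathbb E[1/\sigma\mid a]\le0.$$
The event $a\le12$ has probability at least $1/4$. On it the fraction is at least $1/4$, and Jensen's inequality gives $\mathbb E[1/\sigma\mid a]\ge\sqrt{\kappa/12}$. Finally, $16\sqrt{12}<56$.

*Part 2.* Write $Z=bp-a(1-p)$. As $a,b\ge3$,
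$$\mathbb E\Big[\frac{Z^2}{\sigma^2}\,\Big|\,a\Big]=\frac{ab}{a-1}+\frac{ab}{b-1}\le\frac{3\kappa}2,\qquad\mathbb E\Big[\frac{Z^2}{\sigma^4}\,\Big|\,a\Big]\le\mathbb E\Big[\frac{a^2}{p^2}+\frac{b^2}{(1-p)^2}\,\Big|\,a\Big]\le9\kappa^2.$$
Apply Cauchy–Schwarz.

*Part 3.* Given $a$, write $p=G_a/(G_a+G_b)$ with independent Gamma variables of shapes $a\le\kappa/2\le b$. Then
$$\mathbb P(G_a>3G_b)\le\mathbb Ee^{G_a/3-G_b}=(3/2)^a2^{-b}\le(3/4)^{\kappa/2}.$$

*Part 4.* Given $a$ and the samples, the mean of $\sigma^2$ is
$$\frac{(a+s)(b+t-s)}{(\kappa+t)(\kappa+t+1)}\ge\frac{a+s}{8\kappa}.$$
This proves the first bound. For the second, let $s\ge1$ and $y=\kappa s/(24t)$. Since $(1-2^{-1/4})/192>1/1300$, it suffices to show that $a+s\ge y$ with posterior probability at least $1-2^{-1/4}$. This is trivial unless $y>\max(3,s)$, which we now assume.

The likelihood of $a$ is proportional to $\mathcal L(a)=\prod_{i=0}^{s-1}(a+i)\prod_{j=0}^{t-s-1}(\kappa-a+j)$. On $[3,2y]\subset[3,\kappa/12]$ we have $a+s-1\le3y$, and so
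$$(\log\mathcal L)'(a)\ge\frac s{a+s-1}-\frac{2t}\kappa\ge\frac34\cdot\frac s{a+s-1}\ge\frac3{4a}.$$
On this interval the posterior has a density $f(a)\propto a^{-3/2}\mathcal L(a)$, and $a^{3/4}f(a)$ is nondecreasing. The posterior mass of $[3,y]$ is thus at most $4yf(y)$, while that of $[y,2y]$ is at least $4yf(y)(2^{1/4}-1)$. Hence the mass of $[3,y]$ is at most $2^{-1/4}$. ∎

### C.2 Proof of Proposition 4

Draw the arms independently from this prior, so that $\kappa_k=\kappa$ in Lemma 10. Put $T_k^\circ=\max(T_k,\kappa)$ and
$$M=\frac1K\sum_k\mathbb E\Delta_k(T_k+\kappa),\qquad M^\circ=\frac1K\sum_k\mathbb E\Delta_k(T_k^\circ).$$

*Step 1. The allocation is close to optimal.* By (8),
$$V\ge\frac MK-\frac\kappa{4KN^2}.\tag{9}$$
Since $T_k^\circ\ge\kappa$ and $0\le T_k+\kappa-T_k^\circ\le\kappa$, we have $\Delta_k(T_k^\circ)\le4\Delta_k(T_k+\kappa)+2\ell^2\kappa$. The hypothesis, Lemma 10 and $\kappa^{3/2}\le\eta N$ now give
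$$M\le\frac{2\eta}{N\sqrt\kappa},\qquad M^\circ\le\frac{9\eta}{N\sqrt\kappa}.\tag{10}$$

*Step 2. A formula for the bias.* From $\mathbb E[p_k\mid\mathcal H]=(S_k+a_k)/(T_k+\kappa)$ we obtain
$$\mathbb E[\hat\mu_k-p_k\mid\mathcal H]=\frac{\mathbb E[Z_k\mid\mathcal H]}{T_k}.$$
If this quantity is negative, replacing $T_k$ by $T_k^\circ$ can only increase it. If it is nonnegative, it is at most $\hat\mu_k$. Hence
$$\mathbb E[\hat\mu_k-p_k]\le\mathbb E\frac{Z_k}{T_k^\circ}+\mathbb E\big[\hat\mu_k\mathbb I\{T_k<\kappa\}\big].\tag{11}$$

*Step 3. Arms abandoned early.* On $\{T_k<\kappa\}$, use (7), part 4 of Lemma 12 and $\kappa^3\le N^2/16$ to get
$$\mathbb E[\Delta_k(T_k+\kappa)\mid\mathcal D]\ge\frac{\mathbb E[\sigma_k^2\mid\mathcal D]}{4\kappa}-\frac\kappa{2N^2}\ge\frac{\mathbb E[\sigma_k^2\mid\mathcal D]}{8\kappa}\ge\frac{c\,\hat\mu_k}\kappa.$$
The average over $k$ of the last term in (11) is therefore at most $C\kappa M$.

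*Step 4. The main term.* If $p_k\le3/4$, then $(Z_k)_+\le4\kappa\sigma_k^2$, and we apply Lemma 11. If $p_k>3/4$, then $0<Z_k\le T_k^\circ$. In both cases
$$\frac{Z_k}{T_k^\circ}\le\frac{Z_k\ell}{\sigma_k}+|Z_k|\sqrt{\frac{\ell\,\Delta_k(T_k^\circ)}{\sigma_k^3}}+4\kappa\Delta_k(T_k^\circ)+\mathbb I\{p_k>3/4\}.\tag{12}$$
Recall that $\ell=\frac1n\sum_j\sigma_j$. Independence and part 1 of Lemma 12 give
$$\mathbb E\frac{Z_k\ell}{\sigma_k}=\frac{K-1}n\,\mathbb E\sigma\ \mathbb E\frac Z\sigma\le-\frac{\sqrt\kappa}{560N}.\tag{13}$$
By Cauchy–Schwarz and part 2, the second term of (12) has average expectation at most $\sqrt{2\kappa^{3/2}M^\circ/N}$. By part 3 and $\kappa\ge14\log N$, the last term has expectation at most $N^{-2}\le\eta\sqrt\kappa/N$.

*Step 5. Conclusion.* Combining these estimates with (10),
$$\mathbb E[\hat\mu-\mu]\le\frac{\sqrt\kappa}N\Big(-\frac1{560}+\sqrt{18\eta}+C\eta\Big)\le-\frac{\sqrt\kappa}{1000N}$$
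for a small enough absolute $\eta$. Some instance has a bias at most this prior average. Lemma 10 and (9) give
$$\bar R_n^*+\frac\kappa{4KN^2}\ge10^{-6}\frac\kappa{N^2}.$$
By Proposition 3, $\kappa/(KN^2)\le K^{1/3}n^{-4/3}\le C\bar R_n^*$. Hence $\bar R_n^*\ge c\kappa/N^2$. ∎

## Appendix D. Proof of Theorems 5 and 6

Put $\epsilon_0=(K/N)^{1/3}$, so that $K^{2/3}n^{-4/3}=\epsilon_0/n=1/(\epsilon_0N)^2$. Let $\rho$ be the right-hand side of (2).

### D.1 Proof of Theorem 5

*Step 1. Lower bound.* The integer $\kappa=\lfloor\max\{15\log N,(\eta N/K)^{2/3}\}\rfloor$ is admissible in Proposition 4. Thus either $\bar R_n^*>\eta/(n\sqrt\kappa)$ or $\bar R_n^*\ge c\kappa/N^2$. Since $\kappa^{3/2}\ge cN/K$, both cases give $\bar R_n^*\ge c/(n\sqrt\kappa)\ge c\rho$.

*Step 2. Upper bound.* If $\epsilon_0\le1/\sqrt{\log N}$, then $N/K\ge(\log N)^{3/2}\ge100$, and we use Proposition 1 with $m=\lfloor(N/(5K))^{2/3}\rfloor$. Otherwise $K\ge N/(\log N)^{3/2}\ge\sqrt N$, and we use Proposition 2 with $m=\lfloor\log_{16}\sqrt N\rfloor$. In both cases all three regrets are at most $C\rho$.

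*Step 3. The comparison rates.* The lower bounds are Proposition 3. For the two proxies, the upper bound is Proposition 1 with $m=\lfloor(N/5)^{2/3}\rfloor$.

With the same allocation, estimate each $\mu_k$ from the samples after the pilot only. As $T_k\ge4m$, the total MSE is
$$\frac1{K^2}\sum_k\mathbb E\frac{\sigma_k^2}{T_k-2m}\le\widetilde L_n+\frac{4m}{K^2}\sum_k\mathbb E\frac{\sigma_k^2}{T_k^2}\le\widetilde L_n+\frac{Cm}{nN}.$$
Here we used $1/T_k\le4/(Nu_k)$ and $\mathbb E[\sigma_k^2/u_k^2]\le2+2m\mathbb E(u_k-\sigma_k)^2\le10$. Finally, $m/(nN)\le K^{1/3}n^{-4/3}$. ∎

### D.2 Proof of Theorem 6

Take $c_0=\eta/4$ and $C_0\ge1$ sufficiently large. The argument is the same for both proxies. First let $\epsilon$ lie in the displayed range.

*Step 1. Lower bound.* Proposition 4 applies with $\kappa=\lfloor(\eta/\epsilon)^2\rfloor$ and gives $\Phi(\epsilon)\ge c/(\epsilon N)^2$. If $\epsilon\le\epsilon_0$, this is the larger of the two claimed terms. If $\epsilon>\epsilon_0$, then $\rho=\epsilon_0/n$, and Theorem 5 supplies the other term.

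*Step 2. Upper bound.* Let $\epsilon'=\min(\epsilon,C_0\epsilon_0)\ge C_0N^{-1/3}$. Take $m=\lceil(C'/\epsilon')^2\rceil$, where $C'\ge3$ is at least the constant of Proposition 1. For large $C_0$ we have $N\ge5m^{3/2}$. Both proxy regrets are then at most $\epsilon'/n$, and
$$\bar R_n^*\le\frac{\epsilon'}n+\frac C{(\epsilon'N)^2}\le C\Big(\frac{\epsilon_0}n+\frac1{(\epsilon N)^2}\Big).$$

*Step 3. Large $\epsilon$.* If $\epsilon\ge C_0/\sqrt{\log N}$, the strategy from Step 2 of Appendix D.1 satisfies the constraint. Hence $\Phi(\epsilon)\asymp\rho$. ∎

## Appendix E. Proof of Theorem 7

Constants in this appendix may depend on $c_1,c_2$. Rescaling the samples changes $c_1$ and does not affect the statement.

### E.1 Sufficiency

Rescale so that $\sigma_k\le1/2$ throughout $\mathcal G$. Run the algorithm with $A=0$, $m\ge16$, and with $u_k$ redefined as $\min(\hat\sigma_k,1/2)+m^{-1/4}$. Fourth central moments are uniformly bounded on $\mathcal G$, so
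$$\mathbb E(\hat\sigma_k-\sigma_k)^2\le\mathbb E|\hat\sigma_k^2-\sigma_k^2|\le C/\sqrt m.$$
It follows that $\mathbb E[(u_k-\sigma_k)^2/u_k]\le Cm^{-1/4}$. Also $\mathbb E[P_k^2h_k^2]\le m^{3/2}$. If $N\ge5m^{5/4}$, Lemma 9 and Cauchy–Schwarz give
$$n\sup_{\mathcal G}\bar R_n\le C\Big(\frac1N+m^{-1/4}+m^{3/2}\frac{K^2}n\Big).$$
When $K^2/n\to0$, this tends to zero if $m\to\infty$ slowly enough.

### E.2 Necessity

*Step 1. An exponential family.* Rescale so that $c_1=16$. For $\theta\in\mathbb R$, let $\nu_\theta$ be the law of $\theta+Y+\xi$. Here $Y$ is standard normal, and $\xi$ is independent of $Y$ with $\mathbb P(\xi=\pm1)=e^{\pm\theta}/(2\cosh\theta)$. Then $d\nu_\theta/d\nu_0=\exp(\theta x-\theta^2/2)/\cosh\theta$, and
$$\mu(\theta)=\theta+\tanh\theta,\qquad\sigma^2(\theta)=\mu'(\theta)=1+\cosh^{-2}\theta\in[1,2].$$
For $X\sim\nu_\theta$ we have $(X-\mu(\theta))^2\le2Y^2+8$, so $\mathbb Ee^{(X-\mu(\theta))^2/16}\le e^{1/2}\sqrt{4/3}<2$. These laws therefore satisfy the condition defining $\mathcal G$.

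Draw the $\theta_k$ independently from the density $\pi(\theta)=\frac12\cosh^{-2}(\theta+1)$, and put $Z=-\pi'/\pi=2\tanh(\theta+1)$. Then $\mathbb EZ=0$, $|Z|\le2$ and $Z'\le2\mu'$. The function $1/\sigma$ is even and strictly increasing on $(0,\infty)$. Integration by parts gives
$$\mathbb E\frac Z\sigma=\int_0^\infty(1/\sigma)'(\theta)\,\big(\pi(\theta)-\pi(-\theta)\big)\,d\theta<0.$$

*Step 2. Posterior identities.* The posterior density of $\theta_k$ has logarithmic derivative $T_k(\hat\mu_k-\mu(\theta))-Z(\theta)$ and Gaussian tails. We integrate by parts, as in the proof of the van Trees inequality (Gill and Levit, 1995), and obtain
$$\mathbb E[\hat\mu_k-\mu_k\mid\mathcal D]=\frac{\mathbb E[Z_k\mid\mathcal D]}{T_k},$$
$$\mathbb E[\sigma_k^2\mid\mathcal D]=\mathrm{Cov}(\mu_k,\,T_k\mu_k+Z_k\mid\mathcal D)\le(T_k+2)\,\mathrm{Var}(\mu_k\mid\mathcal D).$$
The inequality holds because $\mu(\theta)$ and $2\mu(\theta)-Z(\theta)$ are both nondecreasing, and so have nonnegative covariance.

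Let $M=\frac1K\sum_k\mathbb E\Delta_k(T_k+2)$ and $B=\mathbb E[\hat\mu-\mu]=\frac1K\sum_k\mathbb E[Z_k/T_k]$. The bias–variance decomposition, (8) and $\ell^2\le2/N^2$ give
$$n\sup_{\mathcal G}\bar R_n\ge NM-\frac4N+nB^2.\tag{14}$$

*Step 3. Conclusion.* Suppose the strategies are efficient. Since $N\to\infty$, (14) forces $NM\to0$ and $nB^2\to0$. We have $\Delta_k(T_k)\le6\Delta_k(T_k+2)+8\ell^2$, so $\frac1K\sum_k\mathbb E\Delta_k(T_k)=o(1/N)$. Apply Lemma 11 with $|Z_k|\le2$ and $\sigma_k\ge1$, and compute the main term as in (13). This yields
$$B\le\frac{K-1}n\,\mathbb E\sigma\ \mathbb E\frac Z\sigma+o(1/N)\le-\frac cN$$
for large $n$. Hence $K^2/n\le CnB^2\to0$. ∎
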